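\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
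\newcommand{\oo}[1]{\mathopen{]}#1\mathclose{[}}

\title{\sffamily All identity-nonexpansive decompositions of\\ compositions of Lipschitz continuous operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Convergence proofs for splitting algorithms often rest on writing a composition of operators $R_i=\alpha_i\Id+\beta_iN_i$, with $N_i$ nonexpansive, in the same form $\alpha\Id+\beta N$. Giselsson and Moursi found one such pair $(\alpha,\beta)$, under restrictions on the parameters. We find all the pairs that the parameters guarantee, for any number of factors and without these restrictions. The optimal pairs form an explicit arc governed by a law of sines, and the known rules for averaged and conically nonexpansive operators are end points of this arc. The result also yields the optimal constants when each factor has several decompositions, and it has a converse for products of two matrices. As applications, we obtain exact contraction factors and optimal relaxation parameters for relaxed compositions, and an exact step-size range for the relaxed forward-backward algorithm.
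\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \text{$X$ is a real Hilbert space with $\dim X\ge 2$.}\ }
\]
Its inner product is $\scal{\cdot}{\cdot}$, its norm is $\norm{\cdot}$, and its identity operator is $\Id$. The dimension matters only for sharpness claims. We write $\Lip(T)$ for the least Lipschitz constant of $T\colon X\to X$, and call $T$ \emph{nonexpansive} if $\Lip(T)\le1$. Let $\alpha\in\RR$ and let $\beta>0$. Following Giselsson and Moursi \cite{GM}, we say that $T$ admits an \emph{$(\alpha,\beta)$-I-N decomposition} if $T=\alpha\Id+\beta N$ with $N$ nonexpansive, that is, if $\Lip(T-\alpha\Id)\le\beta$. Averaged, conically nonexpansive and cocoercive operators are defined by such decompositions.\footnote{The pair $(1-t,t)$ defines the \emph{$t$-conically nonexpansive} operators, called \emph{$t$-averaged} if $t<1$ and \emph{firmly nonexpansive} if $t=1/2$. The pair $(\kappa/2,\kappa/2)$ defines the \emph{$\frac1\kappa$-cocoercive} operators.}

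Let $m\ge2$ and set $I=\{1,\dots,m\}$. Our subject is the operator
\begin{equation}\label{e:R}
R=R_m\cdots R_1,\quad\text{where each $R_i\colon X\to X$ admits an $(\alpha_i,\beta_i)$-I-N decomposition.}
\end{equation}
The main theorem of \cite{GM}, Theorem~3.4 there, treats $m=2$. It assumes that $\alpha_i+\beta_i>0$ and that the numbers $t_i=\beta_i/(\alpha_i+\beta_i)$ satisfy $t_1t_2<1$ or $\max\{t_1,t_2\}=1$, and it produces one I-N decomposition of $R$. Theorem~4.7 of \cite{GM} extends this to $m$ factors; see also Bartz, Dao and Phan \cite{BDP}. It is observed in \cite[Section~8]{GM} that many other decompositions are valid. The choice matters, because the contraction factor of $(1-\lambda)\Id+\lambda R$ is decided by the decomposition with $\alpha=1-1/\lambda$.

Theorem~\ref{t:main}, our main result, determines all of them. Suppose that $p=\alpha_1\cdots\alpha_m\neq0$; the case $p=0$ is elementary. For each $\theta\in\oo{0,\pi}$ there are unique positive angles with
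\[
\varphi_0+\varphi_1+\dots+\varphi_m=\theta,\qquad \sin\varphi_i=\frac{\beta_i}{\abs{\alpha_i}}\sin\varphi_0\quad(i\in I),
\]
and we prove that, for some nonexpansive $N$,
\begin{equation}\label{e:intro}
R=\frac{p}{\sin\theta}\bigg(\prod_{i\in I}\frac{\sin(\varphi_0+\varphi_i)}{\sin\varphi_0}\bigg)
\big(\sin\varphi_0\,\Id+\sin(\theta-\varphi_0)\,N\big).
\end{equation}
Each of these decompositions is optimal. Every pair $(\alpha,\beta)$ that is valid for all compositions \eqref{e:R} follows by the triangle inequality from one of them, or from a limit as $\theta\to0$ or $\theta\to\pi$. The rules of \cite{BDP,GM} are such limits (Remark~\ref{r:known}).

Two further results complete the picture. Theorem~\ref{t:families} shows that, if $\dim X\ge3$, the same formula yields the optimal constants when each factor is known to admit an arbitrary set of decompositions. Theorem~\ref{t:converse} is a converse: it characterizes by one inequality the matrices of the form \eqref{e:R} with $m=2$.

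The averagedness constant of a composition goes back to Ogura and Yamada \cite{OY} and to Combettes and Yamada \cite{CY}. Huang, Ryu and Yin \cite{HRY} proved it tight for two factors, and Luo, Song and Wang \cite{LSW} recently studied the best conic constant of a given operator. These works concern pairs with $\alpha+\beta=1$. Tight contraction factors for Douglas--Rachford type compositions of two operators appear in \cite{RTBG,BRT}.

The work closest to ours is geometric. By the scaled relative graph calculus of Ryu, Hannah and Yin \cite{RHY}, the best $\beta$ for a given $\alpha$ is the value of the nonconvex problem
\begin{equation}\label{e:srg}
\max\big\{\abs{z_1\cdots z_m-\alpha}\;:\;z_i\in\CC,\ \abs{z_i-\alpha_i}\le\beta_i\big\}.
\end{equation}
A product of two disks is bounded by a Cartesian oval (see \cite{HRY}), and its smallest enclosing disk was studied by Hauenschild \cite{Hau}. Chaffey, Forni and Sepulchre \cite[Theorem~5]{CFS} described the region for any number of cocoercive factors. For general disks, Farouki and Pottmann \cite{FP} obtained a first-order matching condition for boundary points of the product, and our law of sines is a form of that condition. What we add is the global solution of \eqref{e:srg} for all $m$, all parameters and all $\alpha$, which to our knowledge is new. The proof is a direct Hilbert space argument and does not use these works.

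\subsection*{Organization and notation}
Section~\ref{s:aux} collects the tools. Section~\ref{s:comp} contains the composition theorems, and Section~\ref{s:special} compares them with earlier rules and gives closed forms. The converse is proved in Section~\ref{s:converse}. Section~\ref{s:FB} treats relaxed iterations and forward-backward splitting, and Section~\ref{s:graph} gives the planar picture. Two computations are deferred to the appendices. Terminology not defined here is that of \cite{BC}.

\section{Facts and auxiliary results}\label{s:aux}

For $\rho\in\RR$, an operator $B\colon X\rightrightarrows X$ is (maximally) \emph{$\rho$-monotone} if $B-\rho\Id$ is (maximally) monotone. Its resolvent is $J_B=(\Id+B)^{-1}$.

\begin{fact}\label{f:minty}
Let $\gamma>0$ and $\omega\ge0$ satisfy $\gamma\omega<1$. The resolvents $J_{\gamma B}$ of the maximally $(-\omega)$-monotone operators $B$ are exactly the $(1-\gamma\omega)$-cocoercive operators from $X$ to $X$.
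\end{fact}
\begin{proof}
The case $\omega=0$ is \cite[Corollary~23.9]{BC}. In general, use $J_{\gamma B}=J_{\gamma'(B+\omega\Id)}\circ(1-\gamma\omega)^{-1}\Id$, where $\gamma'=\gamma/(1-\gamma\omega)$.
\end{proof}

\begin{fact}[spectral factorization]\label{f:youla}
Let $\Pi$ be an $n\times n$ matrix polynomial with real coefficients. Suppose that $\Pi(-\zeta)\tp=\Pi(\zeta)$, that $\det\Pi\not\equiv0$, and that $\Pi$ is positive semidefinite on the imaginary axis. Then $\Pi(\zeta)=W(-\zeta)\tp W(\zeta)$ for some $n\times n$ matrix polynomial $W$ with real coefficients.
\end{fact}
\begin{proof}
See \cite{Youla}.
\end{proof}

For $\varphi\in\oo{0,\pi}$ and vectors $u,v$ in a real Hilbert space, set
\[
E_\varphi(u,v)=\frac{(\norm u^2+\norm v^2)\cos\varphi-2\scal uv}{\sin\varphi}.
\]
This is twice the action of the harmonic oscillator, and the subadditivity expressed by \eqref{e:id2} below is classical.

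\begin{lemma}\label{l:id}
Let $\varphi>0$ and $\psi>0$ satisfy $\varphi+\psi<\pi$, and set $k=\sin\varphi\sin\psi\sin(\varphi+\psi)>0$. Then, for all vectors $u,v,w$,
\begin{align}
\norm{\sin(\varphi+\psi)v-\sin\psi\,u}^2-\sin^2\varphi\,\norm u^2
&=k\big((\norm v^2-\norm u^2)\cot\psi+E_\varphi(u,v)\big),\label{e:id1}\\
\norm{\sin\psi\,u-\sin(\varphi+\psi)v+\sin\varphi\,w}^2
&=k\big(E_\varphi(u,v)+E_\psi(v,w)-E_{\varphi+\psi}(u,w)\big).\label{e:id2}
\end{align}
\end{lemma}
\begin{proof}
Expand the squares and compare coefficients, using $\cot x\pm\cot y=\sin(y\pm x)/(\sin x\sin y)$ and $\sin^2\psi-\sin^2\varphi=\sin(\psi+\varphi)\sin(\psi-\varphi)$.
\end{proof}

For the rest of this section, let $r_1,\dots,r_m$ be positive, set $r_0=1$ and $I_0=I\cup\{0\}$, choose $j\in I_0$ with $r_j=\max_{i\in I_0}r_i$, and set
\begin{equation}\label{e:Delta}
\Delta=r_j-\sum_{i\in I_0\smallsetminus\{j\}}r_i .
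\end{equation}
Thus $\Delta<0$ means that $1,r_1,\dots,r_m$ are the side lengths of a nondegenerate polygon.

\begin{lemma}\label{l:angles}
For every $\theta\in\oo{0,\pi}$ there are unique positive numbers $\varphi_i=\varphi_i(\theta)$, $i\in I_0$, such that
\begin{equation}\label{e:sines}
\sum_{i\in I_0}\varphi_i=\theta\qquad\text{and}\qquad(\forall i\in I)\quad\sin\varphi_i=r_i\sin\varphi_0 .
\end{equation}
These functions of $\theta$ are continuous and extend continuously to $[0,\pi]$.
\end{lemma}
\begin{proof}
Set $q_i=r_i/r_j\le1$. Any solution has $\varphi_i<\pi/2$ for $i\ne j$, since otherwise $\varphi_j<\pi-\varphi_i\le\pi/2$ and so $\sin\varphi_j<\sin\varphi_i$. Hence, with $\tau=\varphi_j$, the system is equivalent to $\varphi_i=\arcsin(q_i\sin\tau)$ for $i\ne j$ together with
\begin{equation}\label{e:g}
g(\tau):=\tau+\sum_{i\in I_0\smallsetminus\{j\}}\arcsin(q_i\sin\tau)=\theta .
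\end{equation}
On $[0,\pi]$, the function $\arcsin(q\sin\tau)$ equals $\min\{\tau,\pi-\tau\}$ if $q=1$, and it has second derivative $-q(1-q^2)(1-q^2\sin^2\tau)^{-3/2}\sin\tau$ if $0<q<1$. So $g$ is continuous and concave, with $g(0)=0$ and $g(\pi)=\pi$. Let $\tau_*$ be the least solution of $g(\tau)=\pi$. By concavity, $g\ge\pi$ on $[\tau_*,\pi]$ and $g$ is strictly increasing on $[0,\tau_*]$. It is therefore a homeomorphism from $[0,\tau_*]$ onto $[0,\pi]$, which proves all claims.
\end{proof}

For $\theta\in[0,\pi]$ we define the continuous functions
\begin{equation}\label{e:Lh}
\ell_i(\theta)=\cos\varphi_i+r_i\cos\varphi_0,\qquad L(\theta)=\prod_{i\in I}\ell_i(\theta),\qquad h(\theta)=L(\theta)\cos\varphi_0 .
\end{equation}
For $\theta\in\oo{0,\pi}$ we have $\ell_i=\sin(\varphi_0+\varphi_i)/\sin\varphi_0>0$, and we set
\begin{equation}\label{e:ab}
a(\theta)=\frac{L(\theta)\sin\varphi_0}{\sin\theta},\qquad b(\theta)=\frac{L(\theta)\sin(\theta-\varphi_0)}{\sin\theta}=h(\theta)-a(\theta)\cos\theta .
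\end{equation}

\begin{lemma}\label{l:ends}
The following hold:
\begin{enumerate}
\item\label{l:ends:0} $h(0)=\prod_{i\in I}(1+r_i)$ and $a_0:=\lim_{\theta\downarrow0}a(\theta)=h(0)/(1+\sum_{i\in I}r_i)$.
\item\label{l:ends:pi} The limit $a_\pi:=\lim_{\theta\uparrow\pi}a(\theta)$ equals $+\infty$ if $\Delta\le0$, and $\abs{h(\pi)}/\Delta$ if $\Delta>0$. If $\Delta<0$, then all the angles $\varphi_i(\pi)$ are positive. If $\Delta\ge0$, then
\[
h(\pi)=\begin{cases}-\prod_{i\in I}(1-r_i),&j=0;\\[2pt] (r_j-1)\prod_{i\in I\smallsetminus\{j\}}(1+r_i),&j\in I.\end{cases}
\]
\item\label{l:ends:nc} The quotient $b/a$ is not constant on any nonempty open subinterval of $\oo{0,\pi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\section{Compositions}\label{s:comp}

\begin{definition}
Vectors $v_0,\dots,v_m$ in a real Hilbert space form a \emph{chain} for $(\alpha_i,\beta_i)_{i\in I}$ if $\norm{v_i-\alpha_iv_{i-1}}\le\beta_i\norm{v_{i-1}}$ for every $i\in I$.
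\end{definition}

In the setting of \eqref{e:R}, any $x,y\in X$ give the chain $v_0=x-y$, $v_i=R_i\cdots R_1x-R_i\cdots R_1y$. Whenever all the $\alpha_i$ are nonzero, we set
\[
\boxed{\ p=\alpha_1\cdots\alpha_m\quad\text{and}\quad r_i=\beta_i/\abs{\alpha_i}\quad(i\in I),\ }
\]
and we use the notation of Section~\ref{s:aux} for these $r_i$. Dividing $v_i$ by $\alpha_1\cdots\alpha_i$ turns a chain for $(\alpha_i,\beta_i)_{i\in I}$ into a chain for $(1,r_i)_{i\in I}$.

\begin{proposition}\label{p:add}
Let $\theta\in\oo{0,\pi}$ and let $v_0,\dots,v_m$ be a chain for $(1,r_i)_{i\in I}$. Then
\[
\norm{v_m-a(\theta)v_0}\le b(\theta)\norm{v_0}.
\]
\end{proposition}
\begin{proof}
Set $w_0=v_0$ and $w_i=v_i/(\ell_1\cdots\ell_i)$. Then $\norm{\ell_iw_i-w_{i-1}}\le r_i\norm{w_{i-1}}$, and multiplication by $\sin\varphi_0$ gives
\[
\norm{\sin(\varphi_0+\varphi_i)w_i-\sin\varphi_0\,w_{i-1}}\le\sin\varphi_i\,\norm{w_{i-1}}.
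\]
By \eqref{e:id1} with $(\varphi,\psi)=(\varphi_i,\varphi_0)$, this says that
\[
(\norm{w_i}^2-\norm{w_{i-1}}^2)\cot\varphi_0+E_{\varphi_i}(w_{i-1},w_i)\le0 .
\]
Sum over $i\in I$. The first terms telescope. Since $\varphi_1+\dots+\varphi_m=\theta-\varphi_0<\pi$, we may apply \eqref{e:id2} $m-1$ times to the second terms, and we obtain
\[
(\norm{w_m}^2-\norm{w_0}^2)\cot\varphi_0+E_{\theta-\varphi_0}(w_0,w_m)\le0 .
\]
By \eqref{e:id1} with $(\varphi,\psi)=(\theta-\varphi_0,\varphi_0)$, this means that $\norm{\sin\theta\,w_m-\sin\varphi_0\,w_0}\le\sin(\theta-\varphi_0)\norm{w_0}$. Now multiply by $L(\theta)/\sin\theta$.
\end{proof}

\begin{theorem}[all decompositions of a composition]\label{t:main}
For $i\in I$, let $\alpha_i\in\RR\smallsetminus\{0\}$ and let $\beta_i>0$. For $c\in\RR$ and $\alpha\in\RR$, set
\begin{equation}\label{e:rho}
\varrho(c)=\max_{\theta\in[0,\pi]}\big(h(\theta)-c\cos\theta\big),\qquad \beta^*(\alpha)=\abs p\,\varrho(\alpha/p).
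\end{equation}
Then the following hold:
\begin{enumerate}
\item\label{t:main:formula} The function $a$ is an increasing homeomorphism from $\oo{0,\pi}$ onto $\oo{a_0,a_\pi}$, and
\begin{equation}\label{e:three}
\varrho(c)=\begin{cases}
h(0)-c,&c\le a_0;\\
b(\theta),&c=a(\theta),\ \theta\in\oo{0,\pi};\\
h(\pi)+c,&c\ge a_\pi.
\end{cases}
\end{equation}
\item\label{t:main:upper} Every composition \eqref{e:R} admits an $(\alpha,\beta^*(\alpha))$-I-N decomposition for every $\alpha\in\RR$.
\item\label{t:main:lower} For every $\alpha\in\RR$ there are linear factors $R_i$ as in \eqref{e:R} and a two-dimensional subspace $Y$, invariant under each of them, such that $\norm{Ry-\alpha y}=\beta^*(\alpha)\norm y$ for all $y\in Y$.
\end{enumerate}
Consequently, all compositions \eqref{e:R} admit an $(\alpha,\beta)$-I-N decomposition if and only if $\beta\ge\beta^*(\alpha)$.
\end{theorem}
\begin{proof}
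Every chain is isometric to a chain in $\RR^{m+1}$. Let $F(c)$ be the supremum of $\norm{v_m-cv_0}$ over all chains for $(1,r_i)_{i\in I}$ with $\norm{v_0}=1$. Then $F$ is finite and $1$-Lipschitz continuous. Along with \ref{t:main:formula}, we prove that
\begin{equation}\label{e:F}
F=\varrho .
\end{equation}

\ref{t:main:formula}: For $\theta\in[0,\pi]$, set $z_i=1+r_ie^{\ii(\varphi_0+\varphi_i)}$. By \eqref{e:sines}, $z_ie^{-\ii\varphi_i}=e^{-\ii\varphi_i}+r_ie^{\ii\varphi_0}=\ell_i$. Hence
\begin{equation}\label{e:Z}
Z(\theta):=z_1\cdots z_m=L(\theta)e^{\ii(\theta-\varphi_0)}.
\end{equation}
The numbers $1,z_1,z_1z_2,\dots,Z(\theta)$ form a chain in the real Hilbert space $\CC$. Therefore
\begin{equation}\label{e:lower}
F(c)\ge\abs{Z(\theta)-c}\ge\re\big(e^{-\ii\theta}(Z(\theta)-c)\big)=h(\theta)-c\cos\theta ,
\end{equation}
and so $F\ge\varrho$. For $\theta\in\oo{0,\pi}$, Proposition~\ref{p:add} and \eqref{e:ab} give $F(a(\theta))\le b(\theta)\le\varrho(a(\theta))$. Thus
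\begin{equation}\label{e:mid}
F(a(\theta))=\varrho(a(\theta))=b(\theta)=h(\theta)-a(\theta)\cos\theta .
\end{equation}
Let $0<\theta<\theta'<\pi$. By \eqref{e:mid} and \eqref{e:rho},
\[
h(\theta)-a(\theta)\cos\theta\ge h(\theta')-a(\theta)\cos\theta',\qquad
h(\theta')-a(\theta')\cos\theta'\ge h(\theta)-a(\theta')\cos\theta .
\]
Adding these gives $(a(\theta')-a(\theta))(\cos\theta-\cos\theta')\ge0$, so $a$ is nondecreasing. If $a$ were constant on an open interval, then so would be $b=\varrho\circ a$, contrary to Lemma~\ref{l:ends}\ref{l:ends:nc}. Hence the continuous function $a$ is strictly increasing, and its range is $\oo{a_0,a_\pi}$.

If $c\le a_0$, then
\[
F(c)\le b(\theta)+a(\theta)-c=h(\theta)+a(\theta)(1-\cos\theta)-c,
\]
and letting $\theta\downarrow0$ yields $F(c)\le h(0)-c\le\varrho(c)$. If $c\ge a_\pi$, then $a$ is bounded and
\[
F(c)\le b(\theta)+c-a(\theta)=h(\theta)-a(\theta)(1+\cos\theta)+c,
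\]
and letting $\theta\uparrow\pi$ yields $F(c)\le h(\pi)+c\le\varrho(c)$. This proves \eqref{e:three} and \eqref{e:F}.

\ref{t:main:upper}: Note that $\varrho\ge h(\pi/2)=b(\pi/2)>0$. For $x,y\in X$ there is a chain for $(1,r_i)_{i\in I}$ from $x-y$ to $(Rx-Ry)/p$. Apply \eqref{e:F} with $c=\alpha/p$.

\ref{t:main:lower}: Identify a two-dimensional subspace $Y$ with $\CC$. For $\theta\in[0,\pi]$, let $U_i$ be multiplication by $e^{\ii(\varphi_0+\varphi_i)}$ on $Y$ and the identity on $Y^\perp$, and set
\begin{equation}\label{e:extremal}
R_i=\alpha_i(\Id+r_iU_i).
\end{equation}
Then $R_i$ admits an $(\alpha_i,\beta_i)$-I-N decomposition, and $R$ acts on $Y$ as multiplication by $pZ(\theta)$. Choose $\theta$ to attain the maximum in \eqref{e:rho} for $c=\alpha/p$. By \eqref{e:F}, equality holds throughout \eqref{e:lower}, so $\abs{pZ(\theta)-\alpha}=\beta^*(\alpha)$.
\end{proof}

The next statement covers the remaining parameters and defines $\beta^*$ for them.

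\begin{proposition}\label{p:zero}
Suppose that $\alpha_k=0$ for some $k\in I$, and set $\beta^*(\alpha)=\abs\alpha+\prod_{i\in I}(\abs{\alpha_i}+\beta_i)$. Then items \ref{t:main:upper} and \ref{t:main:lower} of Theorem~\ref{t:main} hold.
\end{proposition}
\begin{proof}
The upper bound follows from $\Lip(R_i)\le\abs{\alpha_i}+\beta_i$. For each $i$, the operator $\pm(\abs{\alpha_i}+\beta_i)\Id$ is an admissible factor for at least one sign, and for $i=k$ both signs are admissible. So both operators $\pm\prod_{i\in I}(\abs{\alpha_i}+\beta_i)\Id$ are of the form \eqref{e:R}.
\end{proof}

Often several decompositions of a factor are known. For instance, let $0\le\mu<\kappa$. An operator is $\mu$-monotone and $\kappa$-Lipschitz continuous if and only if it admits a $(c,\sqrt{c^2-2\mu c+\kappa^2})$-I-N decomposition for every $c\ge0$. We now show that nothing is lost by using just one well-chosen decomposition of each factor. The proof uses Gram matrices and duality, as in performance estimation \cite{RTBG}. We display the dependence of $\beta^*$ on the parameters.

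\begin{theorem}[several decompositions per factor]\label{t:families}
Suppose that $\dim X\ge3$. For $i\in I$, let $D_i$ be a nonempty subset of $\RR\times\oo{0,+\infty}$, and let $\mathcal C_i$ be the class of operators that admit the I-N decompositions given by all pairs in $D_i$. Suppose that $\mathcal C_i\ne\varnothing$, and let $\widehat D_i\supseteq D_i$ be the set of pairs admitted by every member of $\mathcal C_i$. Then, for every $\alpha\in\RR$,
\begin{equation}\label{e:minimax}
\sup_{R_i\in\mathcal C_i}\Lip(R_m\cdots R_1-\alpha\Id)=\inf_{(\alpha_i,\beta_i)\in\widehat D_i}\beta^*\big(\alpha;(\alpha_i,\beta_i)_{i\in I}\big).
\end{equation}
\end{theorem}
\begin{proof}
Theorem~\ref{t:main} and Proposition~\ref{p:zero} give ``$\le$''. Let $\eta$ be strictly larger than the left side.

\textsc{Step 1.} Let $v_0,\dots,v_m\in\RR^{m+1}$ be not all zero, and suppose that
\begin{equation}\label{e:constraints}
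(\forall i\in I)(\forall(\alpha',\beta')\in D_i)\qquad\norm{v_i-\alpha'v_{i-1}}^2-\beta'^2\norm{v_{i-1}}^2\le0 .
\end{equation}
Then $v_0\ne0$. We claim that $\norm{v_m-\alpha v_0}<\eta\norm{v_0}$.

Choose $u_0\in X$ with $\norm{u_0}=\norm{v_0}$. Suppose that $(u_0,u_{i-1})$ and $(v_0,v_{i-1})$ have the same Gram matrix. Since $\dim X\ge3$, there is $u_i\in X$ such that $(u_0,u_{i-1},u_i)$ and $(v_0,v_{i-1},v_i)$ have the same Gram matrix. This defines $u_1,\dots,u_m$. If $u_{i-1}\neq0$, identify a two-dimensional subspace containing $u_{i-1}$ and $u_i$ with $\CC$, and set $z=u_i/u_{i-1}$. Let $R_i$ be multiplication by $z$ on this subspace and by $\re z$ on its orthogonal complement. Then $\norm{R_i-\alpha'\Id}=\abs{z-\alpha'}\le\beta'$ for all $(\alpha',\beta')\in D_i$, so $R_i\in\mathcal C_i$. If $u_{i-1}=0$, then $u_i=0$, and we take $R_i=T-T0$ with any $T\in\mathcal C_i$. The composition maps $0$ to $0$ and $u_0$ to $u_m$, which proves the claim.

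\textsc{Step 2.} Let $\mathcal G$ be the set of Gram matrices of trace one of tuples $(v_0,\dots,v_m)$ in $\RR^{m+1}$ with $\norm{v_m-\alpha v_0}^2\ge\eta^2\norm{v_0}^2$. This set is convex and compact. The left sides in \eqref{e:constraints} are linear functions of the Gram matrix, and by Step~1 at least one of them is positive at each point of $\mathcal G$. By compactness finitely many of them suffice, and by the minimax theorem some convex combination of these is positive on all of $\mathcal G$. After a small perturbation, every index $i$ carries positive weight. Collecting terms, we write the combination as
\begin{equation}\label{e:comb}
\sum_{i\in I}t_i\big(\norm{v_i-\alpha_iv_{i-1}}^2-e_i\norm{v_{i-1}}^2\big),\qquad t_i>0 .
\end{equation}
The $i$th bracket is a convex combination of the constraints defining $\mathcal C_i$, so $\Lip(T-\alpha_i\Id)^2\le e_i$ for all $T\in\mathcal C_i$. In particular, $e_i\ge0$. Choose $\beta_i>\sqrt{e_i}$ so that \eqref{e:comb} stays positive on $\mathcal G$ when each $e_i$ is replaced by $\beta_i^2$. Then $(\alpha_i,\beta_i)\in\widehat D_i$, and no chain for $(\alpha_i,\beta_i)_{i\in I}$ has its Gram matrix in $\mathcal G$. By homogeneity, all these chains satisfy $\norm{v_m-\alpha v_0}\le\eta\norm{v_0}$. Theorem~\ref{t:main}\ref{t:main:lower} and Proposition~\ref{p:zero} now give $\beta^*(\alpha;(\alpha_i,\beta_i)_{i\in I})\le\eta$.
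\end{proof}

The hypothesis $\dim X\ge3$ cannot be dropped.

\begin{example}
Let $m=3$ and let $D_i=\{(c,\sqrt{1+c^2}):c\in\RR\}$. Then $\mathcal C_i$ consists of the nonexpansive $T$ with $\scal{x-y}{Tx-Ty}=0$ for all $x,y$. A quarter turn of a plane, extended by zero, shows that $\widehat D_i=\{(c,\beta):\beta\ge\sqrt{1+c^2}\}$. So the right side of \eqref{e:minimax} does not depend on $X$. It is at least $1+\abs\alpha$, because an orthonormal triple $x_1,x_2,x_3$ gives the chains $x_1,x_2,x_3,\pm x_1$. If $X=\RR^2$, however, then $R_3R_2R_1\in\mathcal C_1$, and the left side is at most $\sqrt{1+\alpha^2}$.
\end{example}

\section{Applications to special cases}\label{s:special}

In this section and the next, all the $\alpha_i$ are nonzero.

\begin{remark}[the known rules are end points]\label{r:known}
Scaling a pair $(\alpha_i,\beta_i)$ changes only $p$. To compare with \cite[Theorems~3.4, 4.2 and~4.7]{GM}, we may therefore take $(\alpha_i,\beta_i)=(1-t_i,t_i)$ with $t_i\ne1$. Set $s=\sum_{i\in I}t_i/(1-t_i)$. Those theorems give the single pair
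\begin{equation}\label{e:old}
\Big(\frac1{1+s},\frac s{1+s}\Big)
\end{equation}
in two situations. In the first, all $t_i<1$. Then $s=\sum_{i\in I}r_i$ and $ph(0)=1$, so \eqref{e:old} is $(pa_0,\beta^*(pa_0))$. In the second, exactly one $t_j$ exceeds $1$, and their hypothesis amounts to $r_j>1+\sum_{i\in I\smallsetminus\{j\}}r_i$. Then $\Delta=-(1+s)>0$ and $ph(\pi)=-1$, so \eqref{e:old} is $(pa_\pi,\beta^*(pa_\pi))$. Their remaining case, in which some $t_i=1$, is contained in Proposition~\ref{p:zero}.
\end{remark}

The interval $\oo{a_0,a_\pi}$ is never empty. The first item below shows that on this interval Theorem~\ref{t:main} is strictly stronger than the bounds inherited from the end points.

\begin{corollary}\label{c:consequences}
The following hold:
\begin{enumerate}
\item If $\alpha/p\in\oo{a_0,a_\pi}$ and $\alpha'\ne\alpha$, then $\beta^*(\alpha)<\beta^*(\alpha')+\abs{\alpha-\alpha'}$.
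\item The least value of $\beta^*$ is $\abs ph(\pi/2)$, and it is attained at $\alpha=pa(\pi/2)$.
\item\label{c:mono} $\lim_{c\to+\infty}(c-\varrho(c))=-h(\pi)$. For every composition \eqref{e:R}, the operator $R/p$ is $(-h(\pi))$-monotone, and this constant is optimal.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): If $c=a(\theta)\neq c'$, then \eqref{e:mid} gives $\varrho(c')\ge\varrho(c)-(c'-c)\cos\theta>\varrho(c)-\abs{c'-c}$.
(ii): We have $\varrho\ge h(\pi/2)=\varrho(a(\pi/2))$.
(iii): The limit follows from $c-\varrho(c)=\min_\theta(c(1+\cos\theta)-h(\theta))$ and the continuity of $h$. Next, $\norm{w-cu}\le\varrho(c)\norm u$ implies $\scal uw\ge(c-\varrho(c))\norm u^2$, which gives the monotonicity. For optimality, use \eqref{e:extremal} with $\theta=\pi$ and note that $\re Z(\pi)=-h(\pi)$.
\end{proof}

For two factors, the angles can be eliminated.

\begin{corollary}[two factors]\label{c:two}
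Let $m=2$ and let $c\in\oo{a_0,a_\pi}$. Then
\[
\varrho(c)=\sqrt{\frac{c\,(c-1+r_1^2)(c-1+r_2^2)}{c-1}} .
\]
\end{corollary}
\begin{proof}
Write $c=a(\theta)=\sin(\varphi_0+\varphi_1)\sin(\varphi_0+\varphi_2)/(\sin\varphi_0\sin\theta)$. The identity $\sin(x+y)\sin(x+z)=\sin x\sin(x+y+z)+\sin y\sin z$ yields
\[
c-1=\frac{\sin\varphi_1\sin\varphi_2}{\sin\varphi_0\sin\theta},\qquad
c-1+r_i^2=\frac{\sin\varphi_i\sin(\varphi_0+\varphi_i)\sin(\varphi_1+\varphi_2)}{\sin^2\varphi_0\sin\theta}.
\]
So the radicand equals $c^2\sin^2(\varphi_1+\varphi_2)/\sin^2\varphi_0=b(\theta)^2$.
\end{proof}

\begin{corollary}[cocoercive factors]\label{c:coco}
For $i\in I$, let $R_i$ be $\frac1{\kappa_i}$-cocoercive, and let $t\in\oo{0,\pi/(m+1)}$. Then there is a nonexpansive $N$ such that
\[
R_m\cdots R_1=\kappa_1\cdots\kappa_m\,\frac{\cos^mt}{\sin((m+1)t)}\big(\sin t\,\Id+\sin(mt)\,N\big),
\]
and the coefficient of $N$ cannot be reduced for this class of operators.
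\end{corollary}
\begin{proof}
Here $r_i=1$ and $p=2^{-m}\kappa_1\cdots\kappa_m$. For $\theta=(m+1)t$ we have $\varphi_i=t$ and $\ell_i=2\cos t$.
\end{proof}

The limit $t\downarrow0$ is \cite[Theorem~4.9]{GM}. We close with an example in which the ratios $r_i$ differ.

\begin{example}
Let $N_1,N_2,N_3$ be nonexpansive. The angles $(\varphi_0,\dots,\varphi_3)=(\frac\pi6,\frac\pi6,\frac\pi4,\frac\pi3)$ in \eqref{e:intro} give
\[
(\Id+\sqrt3N_3)(\Id+\sqrt2N_2)(\Id+N_1)=(6+4\sqrt3)(\Id+\sqrt2N)
\]
with $N$ nonexpansive. The optimal coefficient of $N$ is thus about $18.28$. For the same $\alpha$, \cite[Theorem~4.7]{GM} and the triangle inequality give about $20.99$.
\end{example}

\section{A converse for linear operators}\label{s:converse}

Throughout this section,
\[
\boxed{\ m=2,\quad r=\min\{r_1,r_2\},\quad\bar r=\max\{r_1,r_2\},\quad d=1-\bar r^2.\ }
\]
For vectors $u,w$ and $t\in\RR$, set $C(u,w)=\norm w^2-2\scal uw+d(1+r^2)\norm u^2$ and
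\begin{align}
P_{u,w}(t)&=r^2t^2\norm u^2-tC(u,w)+\norm{w-du}^2\nonumber\\
&=(1-t)\norm w^2+2(t-d)\scal uw+(t-d)(r^2t-d)\norm u^2.\label{e:P}
\end{align}
The first expression shows that $P_{u,w}\ge0$ on $[0,+\infty\mathclose[$ if and only if
\begin{equation}\label{e:oval}
C(u,w)\le2r\norm u\,\norm{w-du}.
\end{equation}

\begin{lemma}\label{l:oval}
Every chain $u,v,w$ for $(1,r_i)_{i\in\{1,2\}}$ satisfies \eqref{e:oval}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Inequality \eqref{e:oval} is a form of the Cartesian oval bound (compare \cite[Theorem~1]{HRY}), and it concerns one vector at a time. For a matrix it nevertheless forces a global factorization.

\begin{theorem}\label{t:converse}
Let $X=\RR^n$, let $R\colon X\to X$ be linear, and set $S=R/p$. Then the following are equivalent:
\begin{enumerate}
\item\label{cv:1} $R=R_2R_1$, where $R_i$ admits an $(\alpha_i,\beta_i)$-I-N decomposition.
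\item\label{cv:2} $R$ has such a factorization with $R_1$ and $R_2$ linear.
\item\label{cv:3} Inequality \eqref{e:oval} holds with $w=Su$ for every $u\in X$.
\end{enumerate}
If $r+\bar r\le1$ or $\bar r\ge1+r$, that is, if $\Delta\ge0$, then they are also equivalent to:
\begin{enumerate}[resume]
\item\label{cv:4} $R$ admits an $(\alpha,\beta^*(\alpha))$-I-N decomposition for every $\alpha\in\RR$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication \ref{cv:2}$\Rightarrow$\ref{cv:1} is trivial, \ref{cv:1}$\Rightarrow$\ref{cv:3} follows from Lemma~\ref{l:oval}, and \ref{cv:1}$\Rightarrow$\ref{cv:4} follows from Theorem~\ref{t:main}.

\ref{cv:3}$\Rightarrow$\ref{cv:2}: Set $K=S-d\Id$, $Q=S\tp S-S-S\tp+d(1+r^2)\Id$, and $M_S(t)=r^2t^2\Id-tQ+K\tp K$. Since $\scal{M_S(t)u}u=P_{u,Su}(t)$, item \ref{cv:3} says that $M_S(t)\succeq0$ for all $t\ge0$. By Fact~\ref{f:youla}, $M_S(-\zeta^2)=W(-\zeta)\tp W(\zeta)$. Comparing leading terms shows that $W(\zeta)=W_0+\zeta W_1+\zeta^2W_2$, and comparing even coefficients gives
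\[
W_0\tp W_0=K\tp K,\qquad W_2\tp W_2=r^2\Id,\qquad Q=W_0\tp W_2+W_2\tp W_0-W_1\tp W_1 .
\]
Hence $W_0=OK$ for some orthogonal $O$, the matrix $U=O\tp W_2/r$ is orthogonal, and $Q\preceq r(K\tp U+U\tp K)$. Set $V=\Id+rU$. For every $u\in X$,
\[
\norm{Su-Vu}^2-\bar r^2\norm{Vu}^2=\norm{Su}^2-2\scal{Su}{Vu}+d\norm{Vu}^2=\scal{Qu}u-2r\scal{Ku}{Uu}\le0 .
\]
So $Vu\mapsto(Su-Vu)/\bar r$ is a well-defined linear nonexpansive map on the range of $V$. Let $N$ be its extension by zero on the orthogonal complement. Then
\begin{equation}\label{e:factor}
S=(\Id+\bar rN)(\Id+rU).
\end{equation}
If $r_1\le r_2$, multiply the left factor by $\alpha_2$ and the right factor by $\alpha_1$.

Now let $r_1>r_2$. By \eqref{e:P}, $M_S(1)=M_{S\tp}(1)$. For $t\ne1$ we have $M_S(t)=(1-t)(S-c\Id)\tp(S-c\Id)+c'\Id$ with scalars $c,c'$ independent of $S$. Hence $M_S(t)$ and $M_{S\tp}(t)$ have the same eigenvalues, and $S\tp$ satisfies \ref{cv:3}. Transposing the factorization \eqref{e:factor} of $S\tp$ gives the factors of $S$ in the required order.

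\ref{cv:4}$\Rightarrow$\ref{cv:3}: Let $\norm u=1$, and set $w=Su$ and $P=P_{u,w}$. By \ref{cv:4}, $\norm{w-cu}\le\varrho(c)$ for all $c\in\RR$. As in Corollary~\ref{c:consequences}\ref{c:mono}, it follows that
\begin{equation}\label{e:mono}
\scal uw\ge-h(\pi).
\end{equation}
Let $t>1$. Completing the square in \eqref{e:P} gives scalars $c,e$ such that $P_{x,y}(t)=(t-1)(e\norm x^2-\norm{y-cx}^2)$ for all vectors $x,y$. Lemma~\ref{l:oval} and \eqref{e:F} show that $e\ge\varrho(c)^2$, so $P(t)\ge0$. Also $P(0)\ge0$. If \eqref{e:oval} fails, then $P$ therefore has roots $0\le t_1<t_2\le1$. We show that this contradicts \eqref{e:mono}.

\textsc{Case I:} $\bar r\ge1+r$. Since $\norm{w-du}^2=P(0)=r^2t_1t_2<r^2$, Lemma~\ref{l:ends}\ref{l:ends:pi} gives
\[
\scal uw+h(\pi)<d+r+(\bar r-1)(1+r)=\bar r(1+r-\bar r)\le0 .
\]

\textsc{Case II:} $r+\bar r\le1$. Then $0<d<1$. For $t\in[0,d]$, the quadratic form \eqref{e:P} in $(w,u)$ has leading coefficient $1-t>0$ and determinant $t(d-t)(\bar r^2-r^2+r^2t)\ge0$. So $P\ge0$ on $[0,d]$, and $t_1\ge d$. Hence $\bar r^2\norm w^2=P(d)=r^2(t_1-d)(t_2-d)<r^2\bar r^4$, and
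\[
\scal uw\le\norm w<r\bar r\le(1-r)(1-\bar r)=-h(\pi).\qedhere
\]
\end{proof}

\begin{example}
Take $\alpha_i=\beta_i=1/2$. A real square matrix $R$ is a product of two firmly nonexpansive matrices if and only if $2\norm{Rx}^2\le\scal x{Rx}+\norm x\,\norm{Rx}$ for all $x$.
\end{example}

We make no claim about a converse for nonlinear $R$, in infinite dimensions, or for $m\ge3$.

\section{Application to relaxation and the forward-backward algorithm}\label{s:FB}

For $\lambda>0$ we write $T_\lambda=(1-\lambda)\Id+\lambda R$.

\begin{theorem}[exact rate and optimal relaxation]\label{t:relax}
Let $R$ be as in \eqref{e:R} with $p\neq0$. For $\theta\in[0,\pi]$, set $\tilde\theta=\theta$ if $p>0$ and $\tilde\theta=\pi-\theta$ if $p<0$. Set
\[
H(\theta)=\abs p\,h(\tilde\theta),\qquad q(\lambda)=\max_{\theta\in[0,\pi]}\big(\lambda H(\theta)+(1-\lambda)\cos\theta\big).
\]
Then the following hold:
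\begin{enumerate}
\item $\Lip(T_\lambda)\le q(\lambda)$. For each $\lambda>0$ there are linear factors and $y\ne0$ such that $\norm{T_\lambda^ny}=q(\lambda)^n\norm y$ for all $n\ge0$.
\item There is $\lambda>0$ with $q(\lambda)<1$ if and only if $H(0)<1$.
\item Suppose that $H(0)<1$. Then the equation $H(\theta)=\cos\theta$ has a unique solution $\theta_*$ in $\oo{0,\pi/2}$. Moreover, $\min_{\lambda>0}q(\lambda)=\cos\theta_*$, and the minimum is attained at $\lambda_*=1/(1-pa(\tilde\theta_*))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): For either sign of $p$, we have $\beta^*(\alpha)=\max_\theta(H(\theta)-\alpha\cos\theta)$. With $\alpha=1-1/\lambda$ we get $T_\lambda=\lambda(R-\alpha\Id)$ and $q(\lambda)=\lambda\beta^*(\alpha)$. Now apply Theorem~\ref{t:main}.

(ii)\&(iii): If $H(0)\ge1$, then $q(\lambda)\ge1+\lambda(H(0)-1)\ge1$. Let $H(0)<1$. Since $H(\pi/2)>0$, a solution $\theta_*$ exists, and $q(\lambda)\ge\cos\theta_*$ for every $\lambda>0$. Set $\alpha=pa(\tilde\theta_*)$. By \eqref{e:mid},
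\[
0<\beta^*(\alpha)=H(\theta_*)-\alpha\cos\theta_*=(1-\alpha)\cos\theta_* .
\]
Hence $\lambda_*>0$ and $q(\lambda_*)=\cos\theta_*<1$. The solution is unique because its cosine is the minimum of $q$.
\end{proof}

We now take the operators of \cite[Theorems~6.1 and~6.2]{GM}, where the unrelaxed method is studied for step-sizes below $2/(\beta+\mu)$. Relaxation allows longer steps, and we find exactly how long they can be.

\begin{theorem}[exact step-size range]\label{t:FB}
Let $\mu>\omega\ge0$, let $\beta>0$, and let $\gamma>0$ satisfy $\gamma\omega<1$. Consider the pairs $(A,B)$ such that $A\colon X\to X$, $A-\mu\Id$ is $\frac1\beta$-cocoercive, and $B\colon X\rightrightarrows X$ is maximally $(-\omega)$-monotone. Set
\[
R=J_{\gamma B}(\Id-\gamma A),\qquad\nu=\tfrac14\big(\sqrt{\mu+\beta-\omega}-\sqrt{\mu-\omega}\,\big)^2 .
\]
Then the following hold:
\begin{enumerate}
\item If $\gamma<1/(\omega+\nu)$, then there are $\lambda>0$ and $q<1$ such that $\Lip(T_\lambda)\le q$ for all these pairs. The iterates of $T_\lambda$ then converge linearly to the unique zero of $A+B$.
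\item If $\gamma\ge1/(\omega+\nu)$, then there are such a pair and $y\in X$ with $\norm{T_\lambda^ny}\to+\infty$ for every $\lambda>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The fixed points of $T_\lambda$ are the zeros of $A+B$, since $x=Rx$ means that $x-\gamma Ax\in x+\gamma Bx$. Set $\eta=1/\gamma-\omega>0$ and $\delta=\mu-\omega+\beta/2$. The hypothesis of (i) reads $\eta>\nu$. By Fact~\ref{f:minty}, $\Id-\gamma A$ and $J_{\gamma B}$ range over all operators that admit I-N decompositions with
\[
(\alpha_1,\beta_1)=\Big(\gamma(\eta-\delta),\frac{\gamma\beta}2\Big),\qquad\alpha_2=\beta_2=\frac1{2\gamma\eta}.
\]
If $\eta\ne\delta$, then $p=(\eta-\delta)/(2\eta)$, $r_1=\beta/(2\abs{\eta-\delta})$ and $r_2=1$. Observe that $\nu$ is the smaller root of $f(x)=x(\delta-x)-\beta^2/16$. Since $f(\delta-\beta/4)=\beta(\mu-\omega)/4>0$, the number $\delta-\beta/4$ lies strictly between the two roots.

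\textsc{Case I:} $\eta\ge\delta-\beta/4$, so that $\eta>\nu$. If $\eta=\delta$, then $\Lip(R)\le\beta/(2\delta)<1$. If $\eta>\delta$, then $H(0)=2p(1+r_1)$. If $\eta<\delta$, then $r_1\ge2$ and $H(0)=2\abs p(r_1-1)$ by Lemma~\ref{l:ends}\ref{l:ends:pi}. Both expressions equal $1-(\mu-\omega)/\eta<1$, and Theorem~\ref{t:relax} applies.

\textsc{Case II:} $\eta<\delta-\beta/4$. Then $p<0$, $r_1<2$ and $\Delta<0$. Since $r_2=r_0$, uniqueness in Lemma~\ref{l:angles} gives $\varphi_2=\varphi_0$. At $\theta=\pi$ we thus have $\varphi_1=\pi-2\varphi_0$, whence $\cos\varphi_0=r_1/2$, $\ell_1=1$ and $\ell_2=r_1$. Therefore
\[
H(0)=\frac{\abs p\,r_1^2}2=\frac{\beta^2}{16\eta(\delta-\eta)} .
\]
So $H(0)<1$ if and only if $f(\eta)>0$, that is, if and only if $\eta>\nu$. Theorem~\ref{t:relax} completes the proof of (i). If $\eta\le\nu$, take the factors \eqref{e:extremal} with $\theta=\pi$. By \eqref{e:Z}, $R$ acts on $Y$ as multiplication by a nonreal number $z$ with $\re z=H(0)\ge1$. Hence $\abs{1-\lambda+\lambda z}>1$ for every $\lambda>0$, which proves (ii).
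\end{proof}

For given $\gamma$ and $\lambda$, the exact worst-case Lipschitz constant of $T_\lambda$ is $\lambda\beta^*(1-1/\lambda)$. It is given in closed form by \eqref{e:three} and Corollary~\ref{c:two}, or by Proposition~\ref{p:zero} if $\eta=\delta$.

\section{Graphical characterizations}\label{s:graph}

Let $\Omega$ be the set of products $z_1\cdots z_m$ of complex numbers with $\abs{z_i-1}\le r_i$. By Proposition~\ref{p:add}, the disk with center $a(\theta)$ and radius $b(\theta)$ contains $\Omega$. Its boundary meets $\Omega$ at $Z(\theta)=a(\theta)+b(\theta)e^{\ii\theta}$ and at the conjugate point. Thus $h$ is the support function of $\Omega$, and $\theta$ is the direction of the outer normal at the upper point of contact.

As $\theta\downarrow0$, the two points of contact merge on the real axis, and we obtain the disks drawn for averaged factors in \cite[Section~8]{GM}. As $\theta\uparrow\pi$, the disks tend to a disk if $\Delta>0$ and to a half-plane if $\Delta\le0$. The picture shows $p\Omega$ for three firmly nonexpansive factors. The circles correspond to $\theta\downarrow0$ (dashed), $\theta=\pi/2$ (solid) and $\theta=3\pi/4$ (dotted), and the vertical line $\re z=-1/4$ corresponds to $\theta\uparrow\pi$.

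\begin{center}
\begin{tikzpicture}[scale=3]
\filldraw[fill=gray!25,draw=gray] plot[domain=-60:60,samples=121,variable=\t]
 ({cos(\t)*cos(\t)*cos(\t)*cos(3*\t)},{cos(\t)*cos(\t)*cos(\t)*sin(3*\t)}) -- cycle;
\draw[dashed] (0.25,0) circle (0.75);
\draw[thick] (0.3018,0) circle (0.7286);
\draw[thick,dotted] (0.4516,0) circle (0.7973);
\draw (-0.25,-0.85) -- (-0.25,0.85);
\fill (0,0) circle (0.012) node[right] {\footnotesize $0$};
\fill (1,0) circle (0.012) node[left] {\footnotesize $1$};
\end{tikzpicture}
\end{center}

\appendix

\section{Proof of Lemma~\ref{l:ends}}\label{app:A}

We keep the notation $q_i$, $\tau$, $g$ and $\tau_*$ from the proof of Lemma~\ref{l:angles}.

\ref{l:ends:0}: As $\theta\downarrow0$, all angles tend to $0$ and $\varphi_i/\varphi_0\to r_i$. So $\ell_i\to1+r_i$ and $\sin\theta/\sin\varphi_0\to1+\sum_{i\in I}r_i$.

\ref{l:ends:pi}: The left derivative of $g$ at $\pi$ is $1-\sum_{i\ne j}q_i=\Delta/r_j$. If $\Delta<0$, then $g>\pi$ just to the left of $\pi$, so $\tau_*<\pi$ and all the angles $\varphi_i(\pi)$ are positive. There are at least three of them and their sum is $\pi$, so $\varphi_0+\varphi_i<\pi$ for $i\in I$. Hence $L(\pi)\sin\varphi_0(\pi)>0$ and $a_\pi=+\infty$.

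If $\Delta\ge0$, then $q_i<1$ for $i\ne j$, because $m\ge2$. So $g$ is strictly concave with $g'(\pi)\ge0$, and $\tau_*=\pi$. Thus $\varphi_j(\pi)=\pi$, and the other angles vanish at $\pi$. Substitution in \eqref{e:Lh} gives the stated value of $h(\pi)$, and $L(\pi)=\abs{h(\pi)}>0$. With $\varepsilon=\pi-\tau\downarrow0$, we have $\sin\varphi_0=(\sin\varepsilon)/r_j$ and $\pi-\theta=\varepsilon\Delta/r_j+o(\varepsilon)$. So the positive quotient $\sin\theta/\sin\varphi_0$ tends to $\Delta$, and the formula for $a_\pi$ follows.

\ref{l:ends:nc}: Set $\Phi=\sum_{i\in I}\varphi_i$, so that $b/a=\sin\Phi/\sin\varphi_0$. Suppose that this is constant on an open interval. Use $\tau$ as the parameter, and shrink the interval so that $\tau\ne\pi/2$. Then no $\varphi_i$ equals $\pi/2$, and $d\varphi_i/d\tau=\cot\tau\tan\varphi_i$. Logarithmic differentiation of $\sin\Phi/\sin\varphi_0$ gives
\[
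\cot\Phi\sum_{i\in I}\tan\varphi_i=1 .
\]
Hence the $m+1\ge3$ positive angles $\varphi_1,\dots,\varphi_m,\pi-\Phi$, whose sum is $\pi$, have finite tangents with sum zero. They cannot all be acute. So one of them is $\pi-\chi$, where $\chi<\pi/2$ is the sum of the others. Since the tangent is strictly superadditive on $\oo{0,\pi/2}$, the tangents of the others add up to less than $\tan\chi$. The total is then negative, a contradiction. \qed

\section{Proof of Lemma~\ref{l:oval}}\label{app:B}

If $u=0$, then $v=w=0$. So let $\norm u=1$. If $w=0$, then $\bar r\ge1$, since otherwise $\norm w\ge(1-r_1)(1-r_2)>0$. In that case $C(u,w)=d(1+r^2)\le0$, and we are done. Let $w\ne0$, so that $v\ne0$.

We first reduce to $r_1\le r_2$. Let $O$ be a self-adjoint linear isometry that interchanges $u$ and $w/\norm w$, and set $v'=\norm w\,Ov/\norm v^2$. Then
\[
\norm{v'-u}=\frac{\norm{w-v}}{\norm v}\le r_2,\qquad\norm{w-v'}=\norm{v'}\,\norm{v-u}\le r_1\norm{v'} .
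\]
So $u,v',w$ is a chain with $r_1$ and $r_2$ interchanged, and we may assume that $r_1=r$.

Write $v=u+rx$ with $\xi=\norm x\le1$, and set $y=w-du$, $k=\norm y$ and $C=C(u,w)$. Then
\[
0\ge\norm{w-v}^2-\bar r^2\norm v^2=C-dr^2(1-\xi^2)-2r\scal yx ,
\]
and therefore $C-2rk\le r(1-\xi)\big(dr(1+\xi)-2k\big)$. This proves \eqref{e:oval} if $d\le0$ or $k\ge dr$. Otherwise $d>0$ and $0\le k<dr$. From $C=k^2-2\bar r^2\scal uy-d(\bar r^2-r^2)$ we get
\[
C-2rk\le k^2+2(\bar r^2-r)k-d(\bar r^2-r^2).
\]
The right side is convex in $k$. It equals $-d(\bar r^2-r^2)\le0$ at $k=0$ and $-d\bar r^2(1-r)^2\le0$ at $k=dr$, so it is nonpositive in between. \qed

\end{document}
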